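# The Critical Bellman Norm for Adversarial Robust Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) traced the fragility of Q-learning under observation attacks to the norm used for the Bellman error, and asked which Banach space is best for training. We answer this question for all symmetric norms, that is, monotone norms that depend only on the distribution of the error in the replay data. The data need only come from policies that try every action with probability at least $\beta$. For discount $\gamma$, the answer is governed by $p^*=1+\log\beta/\log\gamma$.

The Lorentz norm $L^{p^*,1}$ is the weakest symmetric norm in which the adversarial Bellman error certifies robust return. Our main theorem states that $Q^*$ can be learned to within a constant factor of the best approximation in a class **if and only if** the Bellman equation is uniformly stable in the norm and the norm is not equivalent to $L^\infty$. For $L^p$ this means exactly $p^*<p<\infty$. Below the threshold, misspecification $\eta$ forces error of order $\eta^{p/p^*}$ on every algorithm. Finally, under the consistency assumption of policy, we determine the minimax rate for learning the optimal robust policy from $n$ unattacked transitions. For a class of dimension $v$ containing $Q^*$, it is $(v/n)^{1/\max\{2,p^*\}}$ up to logarithms.

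## 1. Introduction

A reinforcement learning agent can earn optimal returns and still fail when its observations are slightly altered. Zhang et al. (2020) modeled this threat by the state-adversarial MDP (SA-MDP) and showed that an optimal robust policy (ORP) may not exist. Li et al. (2024) proved that the Bellman optimal policy is an ORP under their consistency assumption of policy (CAP). They attributed the vulnerability of trained agents to the use of an average Bellman error, and proposed the $L^\infty$ error in its place.

Two issues remain. First, their stability constants involve the smallest visitation density and, for finite $p$, the volume of the state space. Neither is under control in large environments. Second, stability concerns the exact Bellman error, which a learner with one sampled successor per state cannot evaluate. It does not by itself say what can be learned.

We study guarantees that are uniform over all MDPs. Random exploration gives no lower bound on the visitation density, but it limits how quickly errors can move out of rare states. One Bellman backup multiplies errors by $\gamma$, and it can spread the largest $\gamma\beta u$ fraction of errors over a fraction $u$ of the data. An error with quantiles of size $u^{-1/p}$ is therefore damped exactly when $\gamma(\gamma\beta)^{-1/p}<1$, or equivalently

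$$p>p^*:=1+\frac{\log\beta}{\log\gamma}.$$

We prove that this threshold limits every learning algorithm, and that a simple procedure reaches it. Since $p^*>2$ whenever $\gamma>1/2$, the usual $L^1$ and $L^2$ norms fall below it. With $\gamma=0.99$ and uniform exploration over 18 actions, $p^*\approx289$.

Our contributions are as follows.

**(1).** We determine, up to an absolute constant, the worst robust regret allowed by a given distribution of adversarial Bellman errors. We also characterize all uniformly stable pairs of symmetric norms.

**(2).** We prove that stability and learnability are equivalent for every symmetric norm not equivalent to $L^\infty$. We find the optimal dependence on misspecification in $L^p$ for every $p\ne p^*$.

**(3).** We obtain the minimax rate, up to logarithms, for learning the ORP with general function approximation. The state space and perturbation sets are arbitrary, and no Bellman completeness or bounded concentrability is assumed.

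## 2. Related Work

**Robust Q-learning.** Our starting point is Li et al. (2024), extended to policy-based methods by Li et al. (2025). They show that the ordinary Bellman error in a finite $L^p$ norm does not ensure robustness. We keep their inner maximum over perturbations and determine the outer norm. The set of actions an attacker can induce also appears in Liang et al. (2022).

**Error propagation.** Tsitsiklis and Van Roy (1997) proved an $L^2$ contraction for on-policy evaluation. Munos (2007) and Farahmand et al. (2010) bound control errors by discounted sums of concentrability coefficients. The sufficiency of $p>p^*$ for stability is in the spirit of their argument, with geometrically growing coefficients. Yang et al. (2026) obtain weighted $L^p$ contractions through norm equivalence with $L^\infty$. We use classical tools on rearrangements (Boyd, 1969; Bennett and Sharpley, 1988).

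**Learning without completeness.** The closest algorithm is the pairwise tournament of Xie and Jiang (2021), which draws on Scheffé tournaments (Devroye and Lugosi, 2001). Its guarantee requires every transition law to have bounded density with respect to the data. Related tests for policy evaluation appear in Zanette and Wainwright (2022) and van der Laan et al. (2026). Amortila et al. (2023) found optimal instance-dependent approximation factors for linear policy evaluation in $L^2$ and $L^\infty$. We treat control, arbitrary finite classes and all symmetric norms. Hiding information in a large state space is a known lower-bound technique (Foster et al., 2022; Jia et al., 2024). An exponent similar to $p^*$ occurs in open-loop planning (Bubeck and Munos, 2010).

**Robust generalization.** Robust learning of VC classes can require predictors outside the class (Montasser et al., 2019). Section 6 averages over subsamples (Breiman, 1996; Larsen, 2023) and uses a leave-one-out argument. We recall this device from robust classification and claim no novelty for it.

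## 3. Preliminaries

**MDP.** An MDP $(\mathcal S,\mathcal A,r,\mathbb P,\gamma,\mu_0)$ has a standard Borel state space, actions $1,\dots,|\mathcal A|$ with $|\mathcal A|\ge2$, and $\gamma\in(0,1)$. Observed rewards lie in $[-1,1]$ and have mean $r$. Put $H=1/(1-\gamma)$. For bounded $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be the greedy policy with ties going to the lowest index. Define

$$\mathcal Tf(s,a)=r(s,a)+\gamma\,\mathbb E[V_f(s')\mid s,a],\qquad \delta_f=f-\mathcal Tf .$$

The fixed point of $\mathcal T$ is $Q^*$, and $V^*=V_{Q^*}$.

**SA-MDP.** Each state has a perturbation set $B(s)\ni s$. An adversary displays $\nu(s)\in B(s)$, after which the agent draws an action from $\pi(\cdot\mid\nu(s))$. The robust regret of a stationary, possibly randomized, policy is

$$\operatorname{Reg}(\pi)=\mathbb E_{\mu_0}V^*-\inf_\nu\mathbb E_{\mu_0}V^{\pi\circ\nu}.$$

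CAP states that $s$ and every $y\in B(s)$ have the same optimal actions. Under CAP, the ORP has zero robust regret. We assume throughout that the suprema and selections we use are measurable.

**Exploratory data.** Fix $0<\beta\le1/|\mathcal A|$. A law $d$ on $\mathcal S\times\mathcal A$ is *exploratory* if

$$d(\,\cdot\times\{a\})\ \ge\ \beta\big[(1-\gamma)\mu_0+\gamma\,d\mathbb P\big]\qquad\text{for every }a, \tag{1}$$

where $d\mathbb P$ is the law of the next state. For a discounted visitation distribution, the bracket is its state marginal. Hence (1) holds for every policy with action probabilities at least $\beta$, including $\varepsilon$-greedy policies with $\beta=\varepsilon/|\mathcal A|$. It is preserved by mixtures, as in a replay buffer.

A sample consists of independent transitions $(z_i,r_i,s_i')$ with $z_i=(s_i,a_i)\sim d$. We write

$$\rho=\gamma\beta=\gamma^{p^*},\qquad u_t=(1-\gamma)\beta\rho^t .$$

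**Symmetric norms.** A *profile* is a bounded nonincreasing function $\varphi:(0,1]\to[0,\infty)$. Let $w^\downarrow$ be the nonincreasing rearrangement of $|w|$. It is taken under $d$ for functions on $\mathcal S\times\mathcal A$, and under Lebesgue measure for functions on $(0,1]$. The *tail mean* is

$$w^\sharp(u)=\frac1u\int_0^uw^\downarrow(x)\,dx .$$

A *symmetric norm* $X$ is a norm on $L^\infty(0,1)$ with $\|1\|_X=1$ such that $\varphi^\downarrow\le\psi^\downarrow$ implies $\|\varphi\|_X\le\|\psi\|_X$. Set $\|w\|_X=\|w^\downarrow\|_X$. Examples are the $L^p(d)$, Orlicz and Lorentz norms. The seminorms of Li et al. (2024) place the density inside the power, and are equivalent to $L^p(d)$ when that density is bounded above and below.

The *upper Boyd index* of $X$ is

$$\alpha_X=\lim_{x\to0}\frac{\log h_X(x)}{\log(1/x)},\qquad h_X(x)=\sup_{\text{profiles }\varphi\neq0}\frac{\|\varphi(x\,\cdot)\|_X}{\|\varphi\|_X}.$$

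The limit exists because $h_X$ is monotone and submultiplicative. For $L^p$ it equals $1/p$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\gamma$, $\beta$ and the norms involved.

## 4. Policy Robustness under Symmetric Bellman Errors

We first ask what a small exact Bellman error guarantees. The proofs are in Appendix A.

### 4.1 Necessity and Sufficiency of the Lorentz Norm

**Definition 4.1 (Adversarial Bellman Errors).** Set

$$R_f(s,a)=\big(V_f(s)-f(s,a)\big)\,\mathbf 1\{a\in\pi_f(B(s))\},\qquad c_f=|\delta_f|+R_f,$$

$$\ell_f(s,a)=\sup_{y\in B(s)}|\mathcal Tf(s,a)-f(y,a)| .$$

The error $\ell_f$ underlies the CAR-DQN training objective of Li et al. (2024). The error $c_f$ has the advantage that it vanishes at $Q^*$ under CAP. Define

$$\Lambda(w)=\sum_{t\ge0}\gamma^t\,w^\sharp(u_t)\ \asymp\ \int_0^1w^\downarrow(x)\,x^{1/p^*-1}dx . \tag{2}$$

The integral is the norm of the Lorentz space $L^{p^*,1}$.

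**Theorem 4.2 (Optimal Robustness Certificate).**

**(1).** For every SA-MDP, exploratory $d$ and bounded $f$,
$$\operatorname{Reg}(\pi_f)\le\min\{2\Lambda(c_f),\,4\Lambda(\ell_f)\}.$$

**(2).** For every profile $0<\varphi\le1$, there are an SA-MDP satisfying CAP and a function $f$ such that $\pi_f$ is optimal without attack and
$$c_f^\downarrow=\ell_f^\downarrow\le\varphi\ \text{ a.e.},\qquad \operatorname{Reg}(\pi_f)\ge\tfrac12\Lambda(\varphi).$$
Here $d$ is the visitation distribution of the $\varepsilon$-greedy policy of $f$.

Consequently, a uniform bound $\operatorname{Reg}(\pi_f)\le C\|c_f\|_X$ holds exactly when $\|\cdot\|_X$ dominates a positive multiple of $\Lambda$. The same is true for $\ell_f$. For $L^p$, the condition is $p>p^*$.

The weakest valid objective thus weights the $k$-th largest error by about $k^{1/p^*-1}$. These weights have the form used in rank-based prioritized replay (Schaul et al., 2016).

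### 4.2 Uniform Stability of Bellman Optimality Equations

The next definition makes the stability notion of Li et al. (2024) uniform over environments.

**Definition 4.3 (Uniform Stability).** The pair $(X,Y)$ is *stable* if there are $C,c>0$ such that $\|f-Q^*\|_Y\le C\|\delta_f\|_X$ for every MDP, exploratory $d$ and bounded $f$ with $\|\delta_f\|_X<c$. The norm $X$ is stable if $(X,X)$ is.

On profiles, define

$$U\varphi(u)=\gamma\,\varphi(\rho u),\qquad \mathcal G=\sum_{t\ge0}U^t .$$

**Theorem 4.4 (All Stable Norms).**

**(1).** The pair $(X,Y)$ is stable if and only if $\|\mathcal G\varphi\|_Y\le C\|\varphi\|_X$ for all profiles. When this fails, stability already fails in one fixed MDP.

**(2).** The norm $X$ is stable if and only if $\alpha_X<1/p^*$.

**(3).** The pair $(L^q,L^p)$ is stable if and only if $q>p^*$ and $q\ge p$.

## 5. Learnability of Bellman Optimality Equations

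Stability and learnability could differ in either direction. The Bellman error cannot be evaluated from the sample, and a learner need not use it at all. We show that they nevertheless coincide, apart from $L^\infty$. The proofs are in Appendix B.

### 5.1 Equivalence of Stability and Learnability

A learner receives $n$ transitions and a finite class $\mathcal F$ of functions bounded by $H$. It may return any bounded function $\hat f$.

**Definition 5.1 (Learnable Norm).** Let $\mathfrak I(N,\eta)$ consist of all triples (MDP, exploratory $d$, $\mathcal F$) with $|\mathcal F|\le N$ and $\min_{f\in\mathcal F}\|f-Q^*\|_X\le\eta$. Define

$$\mathcal E_X(\eta)=\sup_N\ \lim_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{\mathfrak I(N,\eta)}\mathbb E\|\hat f-Q^*\|_X .$$

The norm $X$ is *learnable* if $\mathcal E_X(\eta)\le C\eta$ for all $\eta>0$.

The order of limits means that the sample size may depend on the size of the class, but not on the size of the state space.

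**Theorem 5.2 (Main Theorem).** For a symmetric norm $X$, the following are equivalent.

**(1).** $X$ is learnable.

**(2).** $X$ is stable and is not equivalent to $L^\infty$.

**(3).** $\alpha_X<1/p^*$ and $\lim_{u\to0}\|\mathbf 1_{(0,u]}\|_X=0$.

For $L^p$ we can also quantify the failure.

**Theorem 5.3 (Optimal Error in $L^p$).** As $\eta\to0$, the following bounds hold.

| Range | $\mathcal E_{L^p}(\eta)$ |
|---|---|
| $1\le p<p^*$ | $\asymp\eta^{p/p^*}$ |
| $p=p^*$ | between $c\,\eta\log^{1/p^*}(1/\eta)$ and $C\,\eta\log(1/\eta)$ |
| $p^*<p<\infty$ | $\asymp\eta$ |
| $p=\infty$ | at least $1/2$ |

The lower bounds in both theorems use at most two candidate functions. They remain valid if the learner knows $\mathbb P$, $\mu_0$ and $d$, and runs $n$ adaptive episodes from $\mu_0$.

Theorem 5.2 also separates the natural surrogates for $L^\infty$. A tail mean at a fixed level and the expected maximum over a batch of fixed size are both equivalent to $L^1$, so neither is learnable. The exponential norm $\inf\{t>0:\mathbb E_de^{|w|/t}\le e\}$ has $h_X(x)\le1+\log(1/x)$ by Jensen's inequality. It is therefore learnable for all $\gamma$ and $\beta$. This supports the exponential weighting in CAR-DQN, although that algorithm weights sampled temporal-difference (TD) errors and is not covered by our guarantee.

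### 5.2 Sorted Bellman Tournament

Sorting transitions by TD error selects noise along with true error. We sort them by the *disagreement between two candidates*, which does not depend on the sampled reward or successor.

For $f,g\in\mathcal F$, let $I_k(f,g)$ index the $k$ largest values of $|f-g|(z_i)$, with ties broken by index. Put $\iota=\log(14n^2|\mathcal F|^2)$ and $b_k=H\sqrt{\iota/k}$. Compute

$$Z_k(f,g)=\frac1k\sum_{i\in I_k(f,g)}\operatorname{sign}\big(f(z_i)-g(z_i)\big)\,\big(f(z_i)-r_i-\gamma V_f(s_i')\big),$$

$$e_f(u)=\max_{nu\le k\le n}\ \max_{g\in\mathcal F}\big(Z_k(f,g)-14b_k\big)_+ .$$

Each score $e_f$ is a profile bounded by $2H$. Let $\xi(u)=58H\min\{1,\sqrt{\iota/(nu)}\}$.

**Theorem 5.4 (Tournament Inequalities).** With probability at least $1-1/n$, all $f,g\in\mathcal F$ satisfy

$$e_f\le\delta_f^\sharp,\qquad (f-g)^\sharp\le\mathcal G(e_f+e_g+\xi)\qquad\text{on }(0,1]. \tag{3}$$

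These inequalities are pointwise, so one set of scores serves every norm. The learner in Theorem 5.2 minimizes $\|e_f\|_X$. For $L^{2p^*}$, its approximation factor is at most $1+16H$.

When $B$ is known, the same method approximately minimizes the adversarial Bellman error. Neither CAP nor $Q^*\in\mathcal F$ is required.

**Corollary 5.5 (Robust Oracle Inequality).** If $X$ is learnable, there is a learner returning $\hat f\in\mathcal F$ with

$$\mathbb E\|c_{\hat f}\|_X+\mathbb E\operatorname{Reg}(\pi_{\hat f})\le C\Big(\min_{g\in\mathcal F}\|c_g\|_X+\|\xi\|_X\Big).$$

## 6. Learning the Optimal Robust Policy

We now allow infinite classes and require consistency only at visited states. The proofs are in Appendix C.

Say that $f$ *fails at* $(s,y)$ if $f(s,\pi_f(y))<V_f(s)$. Say that it is *consistent at* $s$ if it fails at no pair $(s,y)$ with $y\in B(s)$.

**Assumption 6.1 (CAP on the Data).** $Q^*$ is consistent at $d$-almost every state.

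CAP implies this assumption. Under it, Theorem 4.2 gives $\operatorname{Reg}(\pi_{Q^*})=0$.

A class $\mathcal F$ of functions bounded by $H$ has *dimension at most* $v$ if both families

$$\{(s,a,\tau):f(s,a)>\tau\},\qquad\{(s,a,b):f(s,a)>f(s,b)\}\qquad(f\in\mathcal F)$$

have VC dimension at most $v$. For fixed $|\mathcal A|$, clipped ReLU networks with $W$ weights and $L$ layers have dimension $O(WL\log W)$ (Bartlett et al., 2019).

**Theorem 6.2 (Minimax Rate for the ORP).** Let $1\le v\le n$ be integers with $n\ge3$, and let $\bar p=\max\{2,p^*\}$. The learner knows $\mathcal F$ and $B$ and receives $n$ unattacked exploratory transitions.

**(1).** If $\mathcal F$ has dimension at most $v$, $Q^*\in\mathcal F$ and Assumption 6.1 holds, there is a learner whose stationary randomized policy satisfies
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\,(v/n)^{1/\bar p}\log^3n .$$

**(2).** For every learner, some such instance satisfies CAP everywhere and has
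$$\mathbb E\operatorname{Reg}(\hat\pi)\ge c\,(v/n)^{1/\bar p}.$$
If $|\mathcal A|\ge3$, then for any $\zeta>0$ this holds even when the learner is given a policy that is $\zeta$-optimal without attack.

The upper bound does not depend on the state dimension or on the size and shape of the perturbation sets. The last statement shows a limit of CAP: the natural and robust optima coincide, but good natural performance can need no data while robust performance needs the full sample size.

## 7. Conclusion

For exploratory data, the weakest symmetric norm that certifies robustness is $L^{p^*,1}$. The learnable norms are exactly the stable ones not equivalent to $L^\infty$. The same exponent determines the sample complexity of the ORP.

These results are statistical and worst-case. The exponent $1/p^*$ is small at long horizons, and the lower bounds show that faster uniform rates need further assumptions. Our procedures enumerate candidates, and we have not tested them empirically. Logarithmic gaps remain at $p=p^*$ and in Theorem 6.2.

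## A. Proofs of Policy Robustness and Stability

### A.1 Propagation of Tail Means

We use the standard formula (Bennett and Sharpley, 1988, Chapter 2)

$$w^\sharp(u)=\min_{\tau\ge0}\Big\{\tau+\frac1u\mathbb E_d(|w|-\tau)_+\Big\}. \tag{4}$$

In particular, $w^\sharp(u)$ is subadditive in $w$ and monotone in $|w|$. Also $w^\downarrow\le w^\sharp$.

For a profile $\varphi$ and $0<x\le1$,

$$\|\varphi(x\,\cdot)\|_X\le\lceil1/x\rceil\,\|\varphi\|_X. \tag{5}$$

Indeed, with $N=\lceil1/x\rceil$ we have $\varphi(x\,\cdot)\le\varphi(\cdot/N)$. The latter has the same distribution as a sum of $N$ disjoint translates of $\varphi\mathbf 1_{(0,1/N]}$.

Define $Mw(s,a)=\mathbb E[\max_b|w(s',b)|\mid s,a]$. Then $|\mathcal Tf-\mathcal Tg|\le\gamma M(f-g)$.

**Lemma A.1.** For bounded $w$, we have $(Mw)^\sharp(u)\le w^\sharp(\rho u)$. Moreover, for any nonanticipating choice of actions with $s_0\sim\mu_0$,

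$$\mathbb E\sum_{t\ge0}\gamma^t\max_a|w(s_t,a)|\le\Lambda(w).$$

*Proof.* Suppose a state law $\mu$ satisfies $d(\cdot\times\{a\})\ge x\mu$ for every $a$. Then

$$\int\big(\max_a|w|-\tau\big)_+d\mu\le\sum_a\int(|w(\cdot,a)|-\tau)_+d\mu\le\frac1x\mathbb E_d(|w|-\tau)_+ .$$

By (1), we may take $(\mu,x)=(d\mathbb P,\rho)$. Jensen's inequality then gives $\mathbb E_d(Mw-\tau)_+\le\rho^{-1}\mathbb E_d(|w|-\tau)_+$, and (4) yields the first claim.

Taking $(\mu,x)=(\mu_0,u_0)$ gives $\mathbb E_{\mu_0}\max_a|w|\le w^\sharp(u_0)$. Conditioning backwards in time,

$$\mathbb E\max_a|w(s_t,a)|\le\mathbb E_{\mu_0}\max_a|M^tw|\le(M^tw)^\sharp(u_0)\le w^\sharp(u_t).$$

Multiply by $\gamma^t$ and sum. ∎

For a series $W$ in $U$ with nonnegative summable coefficients, let $[W]_X=\sup\|W\varphi\|_X/\|\varphi\|_X$ over nonzero profiles. Such operators preserve profiles, so $[\,\cdot\,]_X$ is submultiplicative. By (5), $[U]_X<\infty$.

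**Lemma A.2.**

(a) If profiles satisfy $\varphi\le\psi+U\varphi$, then $\varphi\le\mathcal G\psi$.

(b) Every profile satisfies $\mathcal G\varphi^\sharp\le(2/\gamma)\mathcal G\varphi$.

(c) The following are equivalent: $[\mathcal G]_X<\infty$; $[U^t]_X<1$ for some $t\ge1$; $\alpha_X<1/p^*$.

*Proof.* For (a), iterate and use that $U^t\varphi\to0$ uniformly.

For (b), splitting $(0,u]$ at the points $\rho^ju$ gives $\varphi^\sharp(u)\le\sum_{j\ge0}\rho^j\varphi(\rho^{j+1}u)$. Since $\beta\le1/2$,

$$\mathcal G\varphi^\sharp(u)\le\sum_{k\ge0}\varphi(\rho^{k+1}u)\sum_{j=0}^k\gamma^{k-j}\rho^j\le2\sum_{k\ge0}\gamma^k\varphi(\rho^{k+1}u)\le\frac2\gamma\mathcal G\varphi(u).$$

For (c), if some $[U^t]_X<1$, then $\sum_j[U^j]_X$ converges. Conversely, $\mathcal G^2=\sum_t(t+1)U^t$ gives $(t+1)[U^t]_X\le[\mathcal G]_X^2$. Finally, $[U^t]_X=\rho^{t/p^*}h_X(\rho^t)$, and Fekete's lemma gives

$$\alpha_X=\inf_{t\ge1}\frac{\log h_X(\rho^t)}{t\log(1/\rho)}.\qquad∎$$

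To verify (2), write $\Lambda(\varphi)=\int\varphi k$ with $k(x)=u_0^{-1}\sum_{t:\,u_t\ge x}\beta^{-t}$. On $(u_{T+1},u_T]$ we have $k(x)\asymp\gamma^T/u_T\asymp x^{1/p^*-1}$. By monotonicity of $\varphi$, the Lorentz integral over $(u_0,1]$ is at most a constant times the integral over $(0,u_0]$.

### A.2 The Ladder MDP

The states are $[0,1]$ and an absorbing state $\bot$ with zero reward. The initial state is uniform on $(\rho,1]$. Action 1 sends $u$ to $\rho u$, and every other action leads to $\bot$.

Let the behavior policy use action 1 with probability $\beta$ on $(0,1]$. Its visitation distribution gives mass $u_t$ to $(\rho^{t+1},\rho^t]\times\{1\}$, spread uniformly. Therefore

$$d(du\times\{1\})=D\,du,\qquad D=\frac{u_0}{1-\rho}\le1 .$$

### A.3 Proof of Theorem 4.2

**(1).** For any choice of actions, telescoping gives

$$\mathbb E\sum_t\gamma^tr(s_t,a_t)=\mathbb EV_f(s_0)+\mathbb E\sum_t\gamma^t\big[\mathcal Tf(s_t,a_t)-V_f(s_t)\big].$$

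The bracket is always at most $|\delta_f|\le\min\{c_f,\ell_f\}$.

If $a=\pi_f(y)$ with $y\in B(s)$, the negative of the bracket is $R_f(s,a)+\delta_f(s,a)\le c_f(s,a)$. With $b=\pi_f(s)$, we also have

$$V_f(s)\le f(y,b)+2\ell_f(s,b)\le f(y,a)+2\ell_f(s,b)\le\mathcal Tf(s,a)+3\max_{a'}\ell_f(s,a').$$

Subtract the identity for $\pi_f\circ\nu$ from the identity for an optimal policy, and apply Lemma A.1 to each.

**(2).** Use the ladder with $r(u,1)=-\varphi(Du)$ for $u>0$, $r(0,1)=-1$, and all other rewards zero. Let $B(u)=[0,1]$ and $B(\bot)=\{\bot\}$. The optimal actions on $[0,1]$ are exactly those other than 1. Thus CAP holds and $V^*=0$.

Set $f(u,1)=-\varphi(1)$ for $u>0$, and $f=0$ elsewhere. Then $V_f=0$ and $\mathcal Tf=r$. Without attack, $\pi_f$ takes action 2 and earns the optimal return. Its $\varepsilon$-greedy version uses action 1 with probability $\beta$ on $(0,1]$.

Direct calculation gives $c_f(u,1)=\ell_f(u,1)=\varphi(Du)$ for $u>0$. Both errors vanish at all other visited pairs. Their rearrangement is therefore $\varphi\mathbf 1_{(0,D]}$ almost everywhere.

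An adversary that always displays $0$ forces action 1 forever. Hence $\operatorname{Reg}(\pi_f)\ge\sum_j\gamma^j\bar\varphi_j$, where $\bar\varphi_j$ is the mean of $\varphi$ on $(D\rho^{j+1},D\rho^j]$. This interval has length $u_j$. Since $u_t\le D\rho^t$,

$$\varphi^\sharp(u_t)\le\sum_{j\ge t}\rho^{j-t}\bar\varphi_j,\qquad\text{so}\qquad\Lambda(\varphi)\le\sum_j\gamma^j\bar\varphi_j\sum_{t\le j}\beta^{j-t}\le2\operatorname{Reg}(\pi_f).$$

The consequence for $X$ follows by scaling, since every profile is a uniform limit of positive profiles.

For $p>p^*$, Hölder's inequality gives $\varphi^\sharp(u)\le u^{-1/p}\|\varphi\|_p$, and so $\Lambda\le C\|\cdot\|_p$. For $p\le p^*$, take

$$\varphi_T=\sum_{t<T}\gamma^{-t}\mathbf 1_{(0,u_t]}. \tag{6}$$

Then $\Lambda(\varphi_T)\ge T$, whereas $\|\varphi_T\|_{p^*}^{p^*}\le\sum_{t<T}(H\gamma^{-t})^{p^*}u_t\le CT$. Since $p^*>1$, the ratio $\Lambda(\varphi_T)/\|\varphi_T\|_p$ is unbounded. ∎

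### A.4 Proof of Theorem 4.4

Let $w=f-Q^*$. Then $|w|\le|\delta_f|+\gamma Mw$, so $w^\sharp\le\delta_f^\sharp+Uw^\sharp$. Lemma A.2 gives $w^\sharp\le(2/\gamma)\mathcal G\delta_f^\downarrow$. This proves sufficiency in (1).

For necessity, use the ladder with zero rewards, so that $Q^*=0$. Set $f(u,1)=\mathcal G\varphi(u)$ for $u>0$, and $f=0$ elsewhere. Then $\delta_f(u,1)=\varphi(u)$, and $\delta_f$ vanishes elsewhere. Hence $\|\delta_f\|_X\le\|\varphi\|_X$.

Also $f^\downarrow(D\,\cdot)=\mathcal G\varphi$ almost everywhere, so (5) gives $\|\mathcal G\varphi\|_Y\le\lceil1/D\rceil\|f\|_Y$. Scaling $\varphi$ makes $\|\delta_f\|_X$ arbitrarily small. Thus stability in this MDP implies the stated bound on $\mathcal G$.

Part (2) now follows from Lemma A.2(c).

For (3), if $q>p^*$ and $q\ge p$, then $\|\mathcal G\varphi\|_p\le\|\varphi\|_q/(1-\gamma\rho^{-1/q})$. If $q<p$, the bound fails on indicators of short intervals because $\mathcal G\varphi\ge\varphi$. If $q\le p^*$, it fails on (6) because $\mathcal G\varphi_T\ge T$ on $(0,u_0]$. ∎

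## B. Proofs of Learnability

### B.1 Proof of Theorem 5.4

Let $\operatorname{top}_k(w)$ be the mean of the $k$ largest values among $|w(z_1)|,\dots,|w(z_n)|$.

**Lemma B.1.** Fix $k$ and a function with $|w|\le2H$. With probability at least $1-4e^{-\iota}$,
$$|\operatorname{top}_k(w)-w^\sharp(k/n)|\le12b_k.$$

*Proof.* The claim is trivial if $k<\iota$. Otherwise, represent the sample values as $w^\downarrow(x_i)$ with independent uniform $x_i$. Put $J=\{i:x_i\le k/n\}$ and $\Sigma=\sum_{i\in J}w^\downarrow(x_i)$. Then $\mathbb E|J|=k$ and $\mathbb E\Sigma=kw^\sharp(k/n)$.

Both $|J|$ and $\Sigma/(2H)$ are sums of independent $[0,1]$ variables with total variance at most $k$. By Bernstein's inequality, each is within $3\sqrt{k\iota}$ of its mean except with probability $2e^{-\iota}$.

The set $J$ indexes the $|J|$ largest values, so $|k\operatorname{top}_k(w)-\Sigma|\le2H\big||J|-k\big|$. Combine the bounds and divide by $k$. ∎

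Let $\bar Z_k(f,g)$ be $Z_k(f,g)$ with each TD error replaced by $\delta_f(z_i)$. Given $z_1,\dots,z_n$, the indices and signs are fixed. The targets $r_i+\gamma V_f(s_i')$ are then independent and lie in $[-H,H]$. By Hoeffding's inequality, $|Z_k-\bar Z_k|\le2b_k$ except with probability $2e^{-\iota}$.

Apply this bound for all $f,g,k$, together with Lemma B.1 for $\delta_f$, $f-g$ and $M(f-g)$. The total failure probability is at most $14n|\mathcal F|^2e^{-\iota}=1/n$. Assume none of these bounds fails.

For $k\ge nu$,

$$Z_k(f,g)\le\operatorname{top}_k(\delta_f)+2b_k\le\delta_f^\sharp(u)+14b_k .$$

This proves the first inequality in (3).

For the second, put $w=f-g$ and $k=\lceil nu\rceil$. We have $I_k(f,g)=I_k(g,f)$ and $\operatorname{sign}(w)(\delta_f-\delta_g)\ge|w|-\gamma Mw$. Therefore

$$\begin{aligned}e_f(u)+e_g(u)+32b_k&\ge\bar Z_k(f,g)+\bar Z_k(g,f)\\&\ge\operatorname{top}_k(w)-\gamma\operatorname{top}_k(Mw)\\&\ge w^\sharp(k/n)-\gamma(Mw)^\sharp(u)-24b_k .\end{aligned}$$

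Moreover, $w^\sharp(k/n)\ge(1-1/k)w^\sharp(u)\ge w^\sharp(u)-2b_k$. Lemma A.1 now gives

$$w^\sharp(u)\le e_f(u)+e_g(u)+58b_k+\gamma w^\sharp(\rho u).$$

Since $k\ge nu$ and $w^\sharp\le2H$, we may replace $58b_k$ by $\xi(u)$. Lemma A.2(a) completes the proof. ∎

### B.2 Theorem 5.2: Sufficiency

Let $\chi_X=\lim_{u\to0}\|\mathbf 1_{(0,u]}\|_X$. For profiles,

$$\varphi(u)\,\|\mathbf 1_{(0,u]}\|_X\le\|\varphi\|_X\le\|\varphi\|_\infty .$$

Thus $X$ is equivalent to $L^\infty$ exactly when $\chi_X>0$. With Theorem 4.4, this shows that (2) and (3) are equivalent.

For any $g\in\mathcal F$, put $w_0=g-Q^*$. Then $|\delta_g|\le|w_0|+\gamma Mw_0$. On the event (3), every $\hat f\in\mathcal F$ therefore satisfies

$$e_g\le w_0^\sharp+Uw_0^\sharp,\qquad(\hat f-g)^\sharp\le\mathcal G(e_{\hat f}+e_g+\xi). \tag{7}$$

Assume condition (3) of the theorem and put $K=[\mathcal G]_X<\infty$. Choose $g$ with $\|w_0\|_X\le\eta$, and let $\hat f$ minimize $\|e_f\|_X$. By (7) and Lemma A.2(b),

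$$\|e_{\hat f}\|_X\le\|e_g\|_X\le\|\mathcal Gw_0^\sharp\|_X\le2K\eta/\gamma.$$

Including the failure event, we obtain

$$\mathbb E\|\hat f-Q^*\|_X\le(1+4K^2/\gamma)\,\eta+K\|\xi\|_X+2H/n .$$

With $\lambda=\iota/n\le1$, we have $\|\xi\|_X\le58H\big(\|\mathbf 1_{(0,\sqrt\lambda]}\|_X+\lambda^{1/4}\big)$. This tends to zero uniformly over $|\mathcal F|\le N$. Hence $X$ is learnable.

For $L^{2p^*}$ we have $[U]_X\le\sqrt\gamma$, so $K\le2H$. Hardy's inequality $\|w^\sharp\|_p\le\frac p{p-1}\|w\|_p$ gives $\|e_g\|_X\le4\eta$. The approximation factor is then at most $1+16H$.

### B.3 Theorem 5.2: Necessity

A *lottery MDP* has ordinary states, an absorbing state $\bot$, and lottery states $(x,i)$ with $1\le i\le L$. It starts at an ordinary state. On entry to a lottery, the index $i$ is drawn uniformly and independently of everything else. All actions at a lottery lead to $\bot$. Rewards are zero outside the lotteries.

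Fix stakes $\varphi(x)\in[0,1]$ and signs $\sigma\in\{\pm1\}^L$. The reward at $(x,i)$ is $\pm1$, with mean $\sigma_i\varphi(x)$ for action 1 and $-\sigma_i\varphi(x)$ for every other action. The optimal value of a lottery is $\varphi(x)$ for every $\sigma$.

Let $g$ equal $Q^*_\sigma$ outside the lotteries and zero on them. It does not depend on $\sigma$. Let $d$ come from the policy that uses action 1 with probability $\beta$ and the other actions with equal probabilities. This $d$ is exploratory. The norms of $g$ and $g-Q^*_\sigma$ do not depend on $\sigma$ or $L$.

**Lemma B.2.** If $\|g-Q_\sigma^*\|_X\le\eta$, then $\mathcal E_X(\eta)\ge(\|g\|_X-\eta)/2$.

*Proof.* Take $\mathcal F=\{0,g\}$. Add a null MDP in which all lottery rewards are fair signs, so that $Q^*=0$. All these instances belong to $\mathfrak I(2,\eta)$.

Draw $\sigma$ uniformly. The first reward observed at any index is a fair sign independent of the past, whichever action is used. Among $n$ transitions, or $n$ adaptive episodes, some index yields two rewards with probability at most $n^2/L$. The data laws under the null MDP and under the mixture are therefore within $n^2/L$ in total variation.

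Integrate $\|\hat f\|_X+\|\hat f-g\|_X\ge\|g\|_X$ over the common part of the two laws. This gives

$$\mathbb E_{\rm null}\|\hat f\|_X+\max_\sigma\mathbb E_\sigma\|\hat f-Q_\sigma^*\|_X\ge(1-n^2/L)\|g\|_X-\eta .$$

For each $n$, let $L\to\infty$. ∎

Now suppose that $\mathcal E_X(\eta)\le K\eta$ for all $\eta>0$.

**Step 1: $\chi_X=0$.** Start at a state $x$ with probability $\zeta$, and at $\bot$ otherwise. All actions lead to $\bot$. The reward at $x$ is 1 in one MDP and 0 in another. The class $\{0,\mathbf 1_x\}$ contains both optimal $Q$-functions.

These functions are at distance at least $\chi_X$, while the two data laws are within $n\zeta$ in total variation. Letting $\zeta\to0$ gives $\mathcal E_X(\eta)\ge\chi_X/2$ for every $\eta$. Hence $\chi_X=0$.

**Step 2: a ladder with lotteries.** Fix an integer $k\ge1$ and a nonzero profile $\psi\le1$. Put $\theta=\rho^k$ and $\rho'=(1-\theta)\rho$.

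The ordinary states are $u\in(0,1]$, and the initial state is uniform on $(\rho',1]$. Action 1 leads to $\rho'u$ with probability $1-\theta$. With probability $\theta$, it leads to a lottery $(u,i)$ with stake $\psi(\theta u)$. All other actions lead to $\bot$.

As in Section A.2, $d(du\times\{1\})=D'du$ on ordinary states, where $D'=u_0/(1-\rho')\in[u_0,1]$. The lottery label $u$ has density $\gamma\theta D'$ under $d$. Thus, almost everywhere,

$$(g-Q^*_\sigma)^\downarrow(x)=\psi\big(x/(\gamma D')\big)\le\psi(x)\quad\text{for }x\le\gamma\theta D',$$

and this rearrangement vanishes for larger $x$. Lemma B.2 with $\eta=\|\psi\|_X$ gives $\|g\|_X\le(2K+1)\|\psi\|_X$.

On the other hand, action 1 is optimal at every ordinary state. Since $\rho'\le\rho$,

$$g(u,1)=\gamma\theta\sum_{t\ge0}\gamma^t(1-\theta)^t\,\psi(\theta\rho'^{\,t}u)\ \ge\ \gamma^{1-k}A_k\psi(u),\qquad A_k:=\sum_{t\ge0}\theta(1-\theta)^tU^{k+t}.$$

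The function $g(\cdot,1)$ is a profile and equals $g^\downarrow(D'\,\cdot)$ almost everywhere. By (5) and scaling of $\psi$,

$$[A_k]_X\le\gamma^{k-1}\lceil1/u_0\rceil(2K+1).$$

Fix $k$ large enough that $[A_k]_X<1$.

**Step 3: from an average of powers to one power.** We have $A_k=\mathbb E\,U^\tau$ for a positive integer random variable $\tau$ with finite mean $\bar\tau$. Hence $A_k^j=\mathbb E\,U^{\tau_1+\dots+\tau_j}$ for independent copies of $\tau$.

By Markov's inequality, the sum is at most $2j\bar\tau$ with probability at least $1/2$. So it takes some value $t\ge1$ with probability at least $1/(4j\bar\tau)$. All terms of $A_k^j\varphi$ are nonnegative, which gives

$$[U^t]_X\le4j\bar\tau\,[A_k]_X^{\,j}.$$

For large $j$ the right side is below one. Lemma A.2(c) gives $\alpha_X<1/p^*$. ∎

### B.4 Proof of Theorem 5.3

Step 1 above handles $p=\infty$. For finite $p$, bounded convergence gives $\|\mathcal G\xi\|_p\to0$. The upper bounds therefore reduce to bounding $\mathcal G(e_{\hat f}+e_g)$ in (7).

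**Case $p^*<p<\infty$.** Theorem 5.2 gives the upper bound. For the lower bound, start uniformly among $L$ states that lead to $\bot$. Give each state a reward $\pm\eta$, with independent uniform signs, and take $\mathcal F=\{0\}$. At an unseen state the expected absolute error is at least $\eta$. Letting $L\to\infty$ gives $\mathcal E_{L^p}(\eta)\ge(1-\gamma)\eta$.

**Upper bound for $p=p^*$.** Let $\hat f$ minimize $\|e_f\|_p$, and put $e=e_{\hat f}+e_g\le4H$. Hardy's inequality and (7) give $\|e\|_p\le C\eta$. Since $[U]_{L^p}\le1$,

$$\|\mathcal Ge\|_p\le CT\eta+4H^2\gamma^T\qquad\text{for every }T\ge1.$$

Take $T=\lceil\log\eta/\log\gamma\rceil$.

**Upper bound for $p<p^*$.** Let $\hat f$ minimize $\sup_uu^{1/p}e_f(u)$. We have $w_0^\sharp(u)\le\eta u^{-1/p}$. Thus (7) gives $e_{\hat f}+e_g\le C\psi$, where $\psi(u)=\min\{1,\eta u^{-1/p}\}$.

Fix $u$, and let $T\ge0$ be least with $\rho^Tu\le\eta^p$. For $t<T$ we have $\psi(\rho^tu)\le\rho^{(T-1-t)/p}$. Since $\rho^{1/p}<\gamma$,

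$$\mathcal G\psi(u)\le\gamma^{T-1}\sum_{j\ge0}(\rho^{1/p}/\gamma)^j+H\gamma^T\le C(\eta^p/u)^{1/p^*}.$$

The function $u^{-1/p^*}$ lies in $L^p$. The limiting error is therefore at most $\eta+C\eta^{p/p^*}$.

**Lower bounds for $p\le p^*$.** Use a path of ordinary states $x_0,\dots,x_{T-1}$, starting at $x_0$ and followed by a lottery with stake 1. Action 1 advances, and the other actions lead to $\bot$.

Choose the least $T\ge1$ with $\rho^T\le\eta^p$. For $\eta<1$ this gives $\rho^T\ge\rho\eta^p$. The lotteries have mass at most $\rho^T$, so Lemma B.2 applies. Also

$$\|g\|_p^p=\sum_{t<T}u_t\,\gamma^{(T-t)p}.$$

For $p<p^*$, the first term gives $\|g\|_p\ge c\eta^{p/p^*}$. For $p=p^*$, the sum equals $Tu_0\rho^T$, so $\|g\|_p\ge c\eta\log^{1/p^*}(1/\eta)$. Both quantities dominate $\eta$ as $\eta\to0$. ∎

### B.5 Proof of Corollary 5.5

The learner can evaluate $R_f$ at the sampled pairs. Define

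$$e_f^B(u)=\max_{nu\le k\le n}\big(\operatorname{top}_k(R_f)-12b_k\big)_+,$$

and let $\hat f$ minimize $\|e_f\|_X+\|e^B_f\|_X$. By Lemma B.1 and the rounding argument in Section B.1, with probability at least $1-2/n$ we have both (3) and $e_f^B\le R_f^\sharp\le e_f^B+\xi$ for all $f$.

For any $g\in\mathcal F$, Lemma A.2(b) then gives

$$\|e_{\hat f}\|_X+\|e_{\hat f}^B\|_X\le2\|c_g^\sharp\|_X\le C\|c_g\|_X.$$

Put $w=\hat f-g$. By (3), $\|w^\sharp\|_X\le C(\|c_g\|_X+\|\xi\|_X)$. The inequality

$$c_{\hat f}^\sharp\le\delta_g^\sharp+w^\sharp+Uw^\sharp+e_{\hat f}^B+\xi$$

now bounds $\|c_{\hat f}\|_X$ as required. Moreover,

$$\Lambda(c_{\hat f})=\mathcal Gc_{\hat f}^\sharp(u_0)\le\frac{\|\mathcal Gc_{\hat f}^\sharp\|_X}{\|\mathbf 1_{(0,u_0]}\|_X}\le C\|c_{\hat f}\|_X,$$

so Theorem 4.2 bounds the regret. The failure event contributes at most $C/n\le C\|\xi\|_X$. ∎

## C. Proofs of the Minimax Rate for the ORP

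### C.1 Upper Bound

We use two standard facts (Blumer et al., 1989).

- A family of VC dimension at most $v$ induces at most $(1+N)^v$ patterns on $N$ points.
- Suppose a family of sets induces at most $\Gamma$ patterns on any $2m$ points, and $\zeta m\ge8$. With probability at least $1-2\Gamma\,2^{-\zeta m/2}$, a sample of $m$ independent points meets every set in the family of measure greater than $\zeta$.

Put $m=\lfloor n/3\rfloor$, $\lambda=v\log n/n$ and $\omega(u)=\min\{1,\sqrt{\lambda/u}\}$. We may assume $\lambda<1$, since regret is at most $2H$. Factors depending on $|\mathcal A|\le1/\beta$ are absorbed into $C$.

**The learner.** Keep the first $2m$ sampled states $x_1,\dots,x_{2m}$, and reserve the next $m$ transitions. For each ordered $m$-tuple $I$ of distinct indices in $\{1,\dots,2m\}$, do the following.

1. Retain the functions in $\mathcal F$ that are consistent at every $x_i$ with $i\in I$. Almost surely, $Q^*$ is retained.
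2. Keep one retained function for each pattern $(\lceil mf(x_i,a)/H\rceil)_{i\in I,\,a\in\mathcal A}$. Call this finite class $\mathcal F_I$.
3. Compute the tournament scores of $\mathcal F_I$ on the reserved transitions. Let $f_I$ minimize $\sup_u\sqrt u\,e_f(u)$.

All choices follow a fixed rule applied to $(x_i)_{i\in I}$ and the reserved transitions. With $I$ uniform, output

$$\hat\pi(a\mid y)=\Pr\nolimits_I\big(\pi_{f_I}(y)=a\big).$$

**Step 1: accuracy of each $f_I$.** Fix $I$. The pattern bound gives $\log|\mathcal F_I|\le Cv\log n$, so $\xi\le C\omega$.

Let $g\in\mathcal F_I$ have the same pattern as $Q^*$. Consider the sets

$$E_f=\{s:\ f(s,a)-Q^*(s,a)\notin(-H/m,H/m]\text{ for some }a\}.$$

They induce at most $(1+4m|\mathcal A|)^v$ patterns on $2m$ states. The set $E_g$ contains no $x_i$ with $i\in I$. Hence, with probability at least $1-1/m$, it has measure at most $C\lambda$. In that case,

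$$(g-Q^*)^\sharp(u)\le H/m+2H\min\{1,C\lambda/u\}\le C\omega(u).$$

The reserved transitions are independent of $\mathcal F_I$, so (7) holds except with probability $1/m$. It gives $e_g\le C\omega$. The selection rule and the bound $e_{f_I}\le2H$ then give $e_{f_I}\le C\omega$. Applying (7) again and including the failure events,

$$\mathbb E\,(f_I-Q^*)^\sharp\le C\,\mathcal G\omega . \tag{8}$$

**Step 2: consistency of the average.** Define

$$q(s)=\max_{y\in B(s)}\Pr\nolimits_I\big(f_I\text{ fails at }(s,y)\big).$$

The maximum exists because the probability takes finitely many values. We show that $\mathbb E\,\mathbb E_dq\le C\lambda$.

Draw one more independent state $x_{2m+1}$. For this step, let $I$ be a uniform ordered $m$-tuple from all $2m+1$ indices, with $f_I$ defined by the same rule. Put

$$q_i=\max_{y\in B(x_i)}\Pr\nolimits_I\big(f_I\text{ fails at }(x_i,y)\mid i\notin I\big).$$

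By exchangeability, $\mathbb Eq_i=\mathbb Eq_{2m+1}=\mathbb E\,\mathbb E_dq$ for every $i$.

Condition on all the data and fix maximizers $y_i$. They do not depend on the draw of $I$. Let $J_f=\{i:f\text{ fails at }(x_i,y_i)\}$. This set is determined by comparisons of action values at the points $x_i$ and $y_i$. It therefore takes at most

$$\Gamma=\big(1+2(2m+1)|\mathcal A|^2\big)^v$$

values as $f$ ranges over $\mathcal F$.

By construction, $J_{f_I}$ is disjoint from $I$. A fixed set of size at least $j$ is disjoint from $I$ with probability at most $e^{-jm/(2m+1)}\le e^{-j/3}$. Thus $\Pr_I(|J_{f_I}|\ge j)\le\Gamma e^{-j/3}$, and integration gives $\mathbb E_I|J_{f_I}|\le3(1+\log\Gamma)$.

Since $\Pr_I(i\notin I)=(m+1)/(2m+1)$,

$$\frac1{2m+1}\sum_iq_i=\frac{\mathbb E_I|J_{f_I}|}{m+1}\le C\lambda .$$

This proves the claim. Because $0\le q\le1$, it follows that

$$\mathbb E\,q^\sharp(u)\le\min\{1,C\lambda/u\}\le C\omega(u). \tag{9}$$

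**Step 3: robust regret.** Against any adversary, the loss in return equals

$$\mathbb E\sum_t\gamma^t\big[V^*(s_t)-Q^*(s_t,a_t)\big].$$

At each time, the policy draws a fresh $I$ after the observation $y$ has been chosen. If $f_I$ does not fail at $(s_t,y)$, the bracket is at most $2\max_a|f_I-Q^*|(s_t,a)$. Otherwise it is at most $2H$. Lemma A.1 therefore gives

$$\operatorname{Reg}(\hat\pi)\le2\,\mathbb E_I\Lambda(f_I-Q^*)+2H\Lambda(q).$$

By (8) and (9),

$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\sum_{t\ge0}(t+1)\gamma^t\omega(u_t).$$

Since $\bar p\ge2$, we have $\omega(u)\le(\lambda/u)^{1/\bar p}$. Since $\bar p\ge p^*$, this gives $\gamma^t\omega(u_t)\le(\lambda/u_0)^{1/\bar p}$ for every $t$.

Use this bound for $t\le T=\lceil\log\lambda/\log\gamma\rceil$, and use $\omega\le1$ for larger $t$. The sum is at most

$$C(T+1)^2\lambda^{1/\bar p}\le C(v/n)^{1/\bar p}\log^3n.\qquad∎$$

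### C.2 Lower Bound

Take $v$ paths with states $(j,t)$, where $1\le j\le v$ and $0\le t\le T$. The initial state is uniform among the states $(j,0)$. For $t<T$, action 1 advances and the other actions lead to $\bot$, all with zero reward.

At $(j,T)$, every action leads to $\bot$ and pays $\pm1$. The mean is $\sigma_j\Delta$ for action 1 and $-\sigma_j\Delta$ otherwise, where $\sigma\in\{\pm1\}^v$. The optimal return is $W=\gamma^T\Delta$.

Let $B(s)=\{s\}$ and $\mathcal F=\{Q^*_\sigma\}$. This class has $2^v$ elements, so its dimension is at most $v$. Use the behavior policy of Section B.3.

Choose the parameters as follows.

- If $p^*\ge2$, take $\Delta=1/\sqrt8$ and the least $T\ge1$ with $\rho^T\le v/n$.
- If $p^*<2$, take $T=1$ and $\Delta=\sqrt{v/(8n)}$.

In both cases,

$$n\rho^T\Delta^2/v\le\tfrac18,\qquad W\ge\tfrac{\gamma}{\sqrt8}\,(v/n)^{1/\bar p}.$$

Each final state has mass at most $\rho^T/v$. The two data laws obtained by flipping one $\sigma_j$ therefore have KL divergence at most

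$$\frac{n\rho^T}{v}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4n\rho^T\Delta^2}{v}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Put $\theta_j=2\hat\pi(1\mid(j,T))-1$. For uniform $\sigma$, the event $\sigma_j\theta_j\le0$ then has probability at least $1/4$. On this event, the return from path $j$ is at most zero. Averaging over $j$ and $\sigma$ gives expected regret at least $W/4$.

For the final assertion, let $|\mathcal A|\ge3$ and assume without loss of generality that $\zeta<W$. Replace each $(j,0)$ by two equally likely copies, labeled 2 and 3. Each copy lies in the perturbation set of the other. At the copy labeled $b$, action $b$ now pays $W-\zeta$ and leads to $\bot$.

Action 1 remains the unique optimal action at both copies, so CAP holds. The policy that plays $b$ at copy $b$ is $\zeta$-optimal without attack. It does not depend on $\sigma$, so giving it to the learner reveals nothing.

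Let the adversary display copy 2 at both copies. Actions 2 and 3 then earn at most $W/2$ on average over the copies. When $\sigma_j\theta_j\le0$, every other action earns at most zero. The regret on path $j$ is thus at least $W/2$ with probability at least $1/4$. Hence some $\sigma$ has $\mathbb E\operatorname{Reg}(\hat\pi)\ge W/8$. ∎
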